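\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{as}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newenvironment{prf}{\noindent{\it Proof.}\ }{\hfill$\Box$\medskip}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\pd{\partial}
\def\hxi{\widehat\xi}
\def\heta{\widehat\eta}
\def\htau{\widehat\tau}
\def\hM{\widehat M}
\def\hC{\widehat C}
\def\EB{\widehat\xi_i^{\,\rm EB}}
\def\CMSE{{\rm CMSE}}
\def\hCMSE{\widehat{\rm CMSE}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\tr{{\rm tr}}
\def\dd{{\rm d}}
\def\ii{{\rm i}}

\begin{document}
\begin{frontmatter}
\title{Conditional Prediction Errors in Mixed Models with Unknown Random Effect Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conditional mean squared error (CMSE) measures the error of an empirical Bayes estimator given the data of the small area of interest.
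Sugasawa and Kubokawa (2016) estimated it with bias $o_p(m^{-1})$, where $m$ is the number of areas, in natural exponential families with quadratic variance functions and conjugate random effects.
Their estimator can be inconsistent when the random effects are not conjugate.
In this paper the random effect distribution is unspecified, apart from regularity conditions and smoothness of order $s$ in $p$ covariates.
We obtain a second-order approximation of the CMSE, construct a second-order unbiased estimator, and determine when such an estimator can have bounded variance.
The answer is given by $\alpha=\kappa+p/s$, where $\kappa$ is an explicit function of the area sizes.
For $0<\alpha<1$ the least mean squared error of a second-order unbiased estimator is $m^{\alpha-1+o(1)}$, and for $\alpha>1$ no such estimator has bounded variance.
For instance, without covariates, the critical size of the target area among areas of size $n$ is $3n/2$ for normal data, $3n$ for Poisson data and $n-2$ for binomial data. There is no critical size in the other three families.
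\end{abstract}
\end{frontmatter}

\section{Introduction}

Small area means are commonly predicted by empirical Bayes (EB) estimators, which are reported together with an estimate of their mean squared error (MSE).
Estimation of the model parameters contributes a term of order $m^{-1}$ to the MSE, where $m$ is the number of areas.
Since Prasad and Rao (1990), the usual requirement on an MSE estimator has therefore been second-order unbiasedness, namely a bias of order $o(m^{-1})$.
See Rao and Rao (2026) for a recent review.

Booth and Hobert (1998) argued for conditioning on the data of the area of interest.
Bias-corrected estimators of the resulting conditional MSE (CMSE) were studied by Lohr and Rao (2009), Datta, Kubokawa, Molina and Rao (2011) and Torabi and Rao (2013).
The work closest to ours is Sugasawa and Kubokawa (2016).
They gave a second-order approximation and second-order unbiased estimators of the CMSE in parametric mixed models, with closed forms for natural exponential families with quadratic variance functions (NEF-QVF) and conjugate priors.
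Sugasawa, Kubokawa and Ogasawara (2017) extended the approach to uncertain random effects.

All of these papers specify the distribution of the random effects up to finitely many parameters.
For the unconditional MSE in linear models this is known to be unnecessary; see Lahiri and Rao (1995), Hall and Maiti (2006) and Chen, Lahiri and Rao (2025).
The CMSE is more sensitive, because its leading term is not determined by the variance components.
To see this, let $y_j|\xi_j\sim{\cal N}(\xi_j,1/n)$, and let $\xi_j=\pm\nu^{-1/2}$ with equal probabilities instead of $\xi_j\sim{\cal N}(0,1/\nu)$.
Given $y_i=0$, the CMSE of the usual EB estimator tends to $1/\nu$, while the estimators based on normality tend to $1/(n+\nu)$.
Thus the error can be understated by an arbitrarily large factor, although the mean and variance are modeled correctly.

In this paper we keep the EB estimator and remove the parametric assumption from the evaluation of its CMSE.
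The distribution of the random effect is unknown, and it may change with the covariates in an unknown smooth way.
In particular, the mean and variance functions of the working model may be wrong.
We treat all six NEF-QVF families, with bounded area sizes.
We construct a second-order unbiased estimator under an explicit inequality between the area sizes, the number of covariates and the smoothness.
We then show that the inequality is sharp, except possibly for the case of equality, and that the estimator attains the best exponent of convergence.
For the five families other than the binomial, and with enough smoothness, the estimator applies to all but a vanishing proportion of the areas in every bounded design.
We are not aware of an earlier second-order unbiased estimator of the CMSE for an unspecified random effect distribution.

Several of our tools come from other problems.
Estimating posterior moments as ratios of linear functionals of the prior goes back to Robbins (1956); see Ignatiadis and Wager (2022) for confidence intervals and Sugasawa and Zhao (2026) for priors depending on covariates.
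For normal data we estimate these functionals by Fourier truncation, as in Butucea and Comte (2009).
For Poisson data the task is the extrapolation problem of Good and Toulmin (1956).
The trade-off between bias and variance that we use there, and the use of complex analysis, correspond to the results of Polyanskiy and Wu (2021) on unseen species.
Substituting independent estimates into a power series is a known way of reducing bias (Koltchinskii and Li, 2023), and our weights are of the local polynomial type (Stone, 1980).
Bounding the variance under a constraint on the bias follows Chapman and Robbins (1951) and Derumigny and Schmidt-Hieber (2023).
The CMSE is not a linear functional of the prior, and it also involves the sampling distribution of the EB estimator, which has to be reproduced up to $o(m^{-1})$.
We handle this by setting aside a small random fraction of the areas.

Section \ref{sec:gen} gives the approximation and the estimator in general mixed models.
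Section \ref{sec:nef} applies them to NEF-QVF and proves the lower bound.
Section \ref{sec:con} contains concluding remarks, and the three lemmas are proved in the Appendix.

\section{Conditional MSE in General Mixed Models with Unknown Mixing Distributions}
\label{sec:gen}

Let $(y_j,\xi_j)$, $j=1,\ldots,m$, be independent pairs with
\begin{equation}\label{model}
y_j|\xi_j\sim f_j(y_j|\xi_j),\qquad \xi_j\sim G_j,
\end{equation}
where $f_j$ is known and $G_j$ is an unknown distribution on the real line.
Area $j$ has a known covariate $x_j\in\mathbb R^p$, not counting the intercept.
The case $p=0$ is that of no covariates.

We fix an area $i$ and the value of $y_i$, and write $E_i=E[\,\cdot\,|y_i]$.
We suppose that $f_i(y_i|\xi)$ is bounded in $\xi$, and put $\ell(\xi)=f_i(y_i|\xi)/\sup_{\xi'}f_i(y_i|\xi')$.
For $k=0,1,2$, let
$$
\tau_{kj}=\int\xi^k\ell(\xi)\,\dd G_j(\xi),\qquad \tau_k=\tau_{ki},\qquad
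M_k=\tau_k/\tau_0=E_i[\xi_i^k].
$$

A working model, which need not be true, supplies a predictor $\hxi_i(\eta)=\hxi_i(y_i,\eta)$ and $q$-dimensional estimating functions $u_j(\eta)=u_j(y_j,\eta)$.
The parameter $\eta$ ranges over a fixed compact box $H\subset\mathbb R^q$.
For a set $D$ of areas not containing $i$, let $\heta_{-D}$ be a measurable minimizer of $|\sum_{j\notin D}u_j(\eta)|$ over $H$.
We write $\heta$ when $D$ is empty.
The EB estimator and its CMSE are
$$
\EB=\hxi_i(\heta),\qquad \CMSE_i=E_i[(\EB-\xi_i)^2].
$$
The letters $c$ and $C$ denote positive constants not depending on $m$, and all statements are for large $m$.
The $O(\cdot)$ terms in this section depend on the $G_j$'s only through the constants in the assumptions.

\begin{as}\label{as:1}
{\rm (i)} $\tau_0\ge c$ and $\tau_2\le C$.

{\rm (ii)} $\|\hxi_i\|_{C^3(H)}\le C$, and $E_i\|u_j\|^4_{C^{q+3}(H)}\le C$ for $j=1,\ldots,m$.

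{\rm (iii)} The function $\bar u(\eta)=m^{-1}\sum_{j\ne i}E[u_j(\eta)]$ has a zero $\eta_0\in H$ at distance at least $c$ from the boundary, and $|\bar u(\eta)|\ge c|\eta-\eta_0|$ on $H$.
\end{as}

Condition (iii) says that the expected estimating equations identify a value $\eta_0$, which may depend on $m$.
If their Jacobian at a zero is uniformly nonsingular, then (iii) holds on a small enough box around that zero.
With all functions evaluated at $\eta_0$, define $A=-\pd\bar u/\pd\eta^t$ and
\begin{align*}
V&=m^{-2}A^{-1}\sum_{j\ne i}\Cov(u_j)(A^{-1})^t,\\
b&=A^{-1}\Bigl\{\frac{u_i}{m}+\frac1{m^2}\sum_{j\ne i}E\Bigl[\frac{\pd u_j}{\pd\eta^t}A^{-1}(u_j-Eu_j)\Bigr]
+\frac12\bigl(\tr[V\nabla^2\bar u_l]\bigr)_{l=1}^q\Bigr\},
\end{align*}
where $\bar u_l$ is the $l$-th component of $\bar u$.
Condition (iii) gives $\|A^{-1}\|\le1/c$, so that $V$ and $b$ are $O(m^{-1})$.
For $\pi=0$, the next lemma is an expansion of a familiar type (Ghosh and Maiti, 2004).
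We need to know that it is hardly affected by deleting areas at random, even when the individual means $E[u_j(\eta_0)]$ are not zero.

\begin{lem}\label{lem:exp}
Let $D$ contain each $j\ne i$ with probability $\pi\in[0,1/2]$, independently of the other areas and of the data.
Under Assumption \ref{as:1}, for any nonrandom $F$ with $\|F\|_{C^3(H)}\le C$,
$$
E_i[F(\heta_{-D})]=F(\eta_0)+b^t\nabla F(\eta_0)+\tfrac12\tr[V\nabla^2F(\eta_0)]+O(\pi m^{-1}+m^{-3/2}),
$$
and $E_i[\{F(\heta_{-D})-F(\eta_0)\}^2]=O(m^{-1})$.
\end{lem}

Evaluating $\hxi_i$ and its derivatives at $\eta_0$, let
\begin{align*}
T_{1i}&=\Var(\xi_i|y_i)+(\hxi_i-M_1)^2,\\
T_{2i}&=(\nabla\hxi_i)^tV\nabla\hxi_i+(\hxi_i-M_1)\bigl\{2b^t\nabla\hxi_i+\tr[V\nabla^2\hxi_i]\bigr\}.
\end{align*}

\begin{thm}\label{thm:app}
Under Assumption \ref{as:1}, $\CMSE_i=T_{1i}+T_{2i}+O(m^{-3/2})$.
\end{thm}

\begin{prf}
Given $y_i$, the variable $\xi_i$ is independent of $\heta$. Hence
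\begin{equation}\label{F}
\CMSE_i=E_i[F(\heta)]\quad\text{for}\quad F(\eta)=\hxi_i(\eta)^2-2M_1\hxi_i(\eta)+M_2,
\end{equation}
and the result is Lemma \ref{lem:exp} with $\pi=0$.
\end{prf}

When the working model is true and $\hxi_i(\eta_0)$ is its Bayes estimator, we have $\hxi_i=M_1$.
Theorem \ref{thm:app} then gives the approximation of Sugasawa and Kubokawa (2016), with a rate for the remainder.

We turn to estimation.
The moments $M_1$ and $M_2$ must now be learned from the other areas, and we attach to each area $j\neq i$ an exponent $\kappa_j\in[0,\bar\kappa]\cup\{\infty\}$ which measures the cost of using it.
Here $\bar\kappa$ is a constant.
Let $s>0$, $0<\gamma<1$ and $0<\ep<1/2$.
We call a set $S$ of areas other than $i$ {\it adequate} if there are weights $w_j$, indexed by the $j\in S$ with $\kappa_j<\infty$, such that
\begin{gather}
\sum_jw_jP(x_j)=P(x_i)\quad\text{for all polynomials $P$ of degree less than $s$},\label{w1}\\
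\sum_j|w_j|\,|x_j-x_i|^s\le m^{-1-\ep},\qquad
\sum_jw_j^2(m|w|_1)^{\kappa_j}\le m^{-\gamma},\label{w2}
\end{gather}
where $|w|_1=\sum_j|w_j|$.
Adequacy involves no unknown quantity, and a set containing an adequate set is adequate.

\begin{as}\label{as:2}
{\rm (i)} For $k=0,1,2$, there is a polynomial $P_k$ of degree less than $s$ such that $|\tau_{kj}-P_k(x_j)|\le C|x_j-x_i|^s$ for $j=1,\ldots,m$.

{\rm (ii)} For every $\ep>0$ there is a constant $C_\ep$ with the following property.
For $0<\delta\le1/2$, $k=0,1,2$ and $j\ne i$ with $\kappa_j<\infty$, there is a known function $g=g_{kj\delta}$ such that
$$
\sup_\xi\bigl|E[g(y_j)|\xi_j=\xi]-\xi^k\ell(\xi)\bigr|\le C_\ep\delta,\qquad
E[g(y_j)^2]\le C_\ep\delta^{-\kappa_j-\ep}.
$$

{\rm (iii)} For some $\gamma$ and $\ep$, a random set which contains each $j\ne i$ independently with probability $m^{-\ep}$ is adequate with probability at least $1/2$.
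\end{as}

Condition (i) takes the place of the parametric model.
It holds trivially when the $G_j$'s are equal.
Conditions (ii) and (iii) will be verified in Section \ref{sec:nef}.
Note that (iii) remains true when $\ep$ is decreased.

\medskip\noindent
{\bf [Random deletion method]}\ \
Let $K=\lceil\log^2m\rceil$.
Independently of the data and of one another, allocate the areas $j\ne i$ to at most one of the blocks $S_0,\ldots,S_{K-1}$, each block having probability $Km^{-\ep}$.
Let $D$ be the union of the blocks.
If some block is not adequate, put $\hM_1=\hM_2=0$.
Otherwise, choose for each block weights satisfying (\ref{w1}) and (\ref{w2}), let $\delta=m^{-1-\ep}/|w|_1$ for that block, and put
$$
\htau_k^{(l)}=\sum_{j\in S_l}w_jg_{kj\delta}(y_j),\qquad
\hM_k=\htau_k^{(0)}\sum_{r=0}^{K-1}\prod_{l=1}^r\bigl(1-\htau_0^{(l)}\bigr).
$$
The last sum imitates the series $1/\tau_0=\sum_r(1-\tau_0)^r$.
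Our estimator is
\begin{equation}\label{est}
\hCMSE_i=E_*\bigl[\hxi_i(\heta_{-D})^2-2\hM_1\hxi_i(\heta_{-D})+\hM_2\bigr],
\end{equation}
where $E_*$ is the expectation over the allocation.
The theorem below also holds when $E_*$ is replaced by an average over any number of random allocations.

\begin{thm}\label{thm:est}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold.
Let $0<\gamma'<\gamma$, and decrease $\ep$ if necessary so that $(\bar\kappa+2)\ep\le\gamma-\gamma'$.
Then the estimator $(\ref{est})$ satisfies
\begin{align*}
E_i[\hCMSE_i]-\CMSE_i&=O(m^{-1-\ep}\log^4m),\\
E_i[(\hCMSE_i-\CMSE_i)^2]&=O(m^{-\gamma'}).
\end{align*}
\end{thm}

\begin{prf}
By Jensen's inequality it is enough to treat a single allocation.
With $F$ as in (\ref{F}), the estimator is then
\begin{equation}\label{dec}
F(\heta_{-D})+\bigl\{(\hM_2-M_2)-2(\hM_1-M_1)\hxi_i(\heta_{-D})\bigr\}.
\end{equation}
Apply Lemma \ref{lem:exp} with $\pi=K^2m^{-\ep}$ and with $\pi=0$.
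It shows that $F(\heta_{-D})-\CMSE_i$ has mean $O(m^{-1-\ep}\log^4m)$ and second moment $O(m^{-1})$.
It remains to treat the term in braces.

Each block is stochastically larger than the union of $K$ independent copies of the random set in Assumption \ref{as:2}(iii).
Thus some block is inadequate with probability at most $K2^{-K}=O(m^{-2})$, and on this event the term in braces is bounded.
From now on we condition on an allocation with all blocks adequate.

By (\ref{w1}), $|w|_1\ge1$, and then (\ref{w2}) gives $\sum_jw_j^2\le1$.
Hence $|w|_1\le m^{1/2}$ and $\delta^{-1}\le m^2$.
Since $P_k(x_i)=\tau_k$, Assumption \ref{as:2} yields
\begin{align*}
E_i[\htau_k^{(l)}]&=\sum_jw_j\tau_{kj}+O(\delta|w|_1)=\tau_k+O(m^{-1-\ep}),\\
\Var(\htau_k^{(l)}|y_i)&\le Cm^{(\bar\kappa+2)\ep}\sum_jw_j^2(m|w|_1)^{\kappa_j}\le Cm^{-\gamma'}.
\end{align*}
Let $X_l=1-\htau_0^{(l)}$ and $a=1-\tau_0\in[0,1-c]$.
The $X_l$'s are independent, and their $L^2$ norms are at most $\rho=1-c/2$.
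Therefore
$$
\prod_{l=1}^rX_l-a^r=\sum_{l=1}^rX_1\cdots X_{l-1}(X_l-a)a^{r-l}
$$
has mean $O(r\rho^{r-1}m^{-1-\ep})$ and $L^2$ norm $O(r\rho^{r-1}m^{-\gamma'/2})$, uniformly in $r$.
These bounds are summable, and $\sum_{r<K}a^r=1/\tau_0+O(m^{-2})$.
As $\htau_k^{(0)}$ is independent of $X_1,\ldots,X_{K-1}$, we obtain
$$
E_i[\hM_k-M_k]=O(m^{-1-\ep}),\qquad E_i[(\hM_k-M_k)^2]=O(m^{-\gamma'}).
$$
Finally, $\hxi_i(\heta_{-D})$ is bounded, and it is independent of $\hM_1$ given $y_i$ and the allocation.
The term in braces therefore obeys the same two bounds.
\end{prf}

\section{Applications to NEF-QVF without Conjugacy}
\label{sec:nef}

\subsection{The model and the exponents}

Suppose that $z_j=n_jy_j$ has the density or mass function
$$
\exp\{\theta_jz-n_j\psi(\theta_j)\}\,h_{n_j}(z),\qquad \xi_j=\psi'(\theta_j),
$$
where the size $n_j$ is known and $\psi''(\theta)=Q(\xi)=v_0+v_1\xi+v_2\xi^2$.
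Up to affine transformations and rescaling of the sizes there are six such families (Morris, 1982).
We use the following standard forms and define $\kappa(n)$ as shown, where $a_+=\max(a,0)$.
$$
\begin{array}{lcc}
\hline
\text{Family}&Q(\xi)&\kappa(n)\\
\hline
\text{Normal}&1&2(n_i/n-1)_+\\
\text{Poisson}&\xi&(n_i/n-2)_+\\
\text{Binomial}&\xi-\xi^2&0\text{ if }n\ge n_i+2,\ \ \infty\text{ otherwise}\\
\text{Gamma}&\xi^2&0\\
\text{Negative binomial}&\xi+\xi^2&0\\
\text{Generalized hyperbolic secant (GHS)}&1+\xi^2&0\\
\hline
\end{array}
$$

The working model is the conjugate model of Ghosh and Maiti (2004), in which $\eta=(\beta_0,\beta^t,\nu)^t$ and
$$
\hxi_i(\eta)=\frac{n_iy_i+\nu\mu_i}{n_i+\nu},\qquad \mu_j=\psi'(\beta_0+x_j^t\beta).
$$
Sugasawa and Kubokawa (2016) use the Godambe--Thompson estimating functions or the marginal likelihood.
All we need is
\begin{equation}\label{work}
\|\hxi_i\|_{C^3(H)}\le C,\qquad \|u_j\|_{C^{q+3}(H)}\le C(1+y_j^2).
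\end{equation}
The Godambe--Thompson functions are quadratic in $y_j$ with smooth coefficients.
Thus they satisfy (\ref{work}) when $(\eta,x_j,n_j)$ stays in a compact subset of the region where they are defined.
So do the marginal scores in the normal, Poisson and binomial cases.

\begin{as}\label{as:3}
For all $j$, $c\le n_j\le C$, $|x_j|\le C$ and $E[\xi_j^8]\le C$.
The value $y_i$ lies in a fixed compact set, contained in $(0,\infty)$ in the gamma case, and $\tau_0\ge c$.
Moreover, $(\ref{work})$ and Assumptions \ref{as:1}{\rm(iii)} and \ref{as:2}{\rm(i)} hold.
\end{as}

In NEF-QVF, $E[y_j^8|\xi_j]$ is a polynomial in $\xi_j$ of degree at most eight.
Hence $E[y_j^8]\le C$, and Assumption \ref{as:3} implies Assumption \ref{as:1}.

\begin{lem}\label{lem:ker}
Under Assumption \ref{as:3}, Assumption \ref{as:2}{\rm(ii)} holds with $\kappa_j=\kappa(n_j)$.
\end{lem}

\subsection{Second-order unbiased estimation}

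We first consider a given area, with $x_i$ and $n_i$ not depending on $m$.
For a fixed size $n$, define
$$
\alpha=\kappa(n)+p/s.
$$
The following condition says that areas of size at least $n$ fill a region reaching $x_i$.

\medskip\noindent
{\bf (D1)} There is a fixed open convex set $\cal X$ whose closure contains $x_i$, such that every ball in $\cal X$ of radius $r$ with $mr^p\ge\log^2m$ contains at least $cmr^p$ of the points $x_j$ with $j\ne i$ and $n_j\ge n$.
For $p=0$, this means that at least $cm$ areas have $n_j\ge n$.

\begin{thm}\label{thm:up}
Suppose that Assumption \ref{as:3} and {\rm(D1)} hold, and that $\alpha<1$.
For every $0<\gamma'<1-\alpha$, the estimator $(\ref{est})$ with suitable $\gamma$ and $\ep$ satisfies
\begin{align*}
E_i[\hCMSE_i]&=\CMSE_i+o(m^{-1}),\\
E_i[(\hCMSE_i-\CMSE_i)^2]&=O(m^{-\gamma'}),
\end{align*}
uniformly over the distributions $G_1,\ldots,G_m$ allowed by Assumption \ref{as:3}.
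\end{thm}

\begin{prf}
Fix $\gamma\in(\gamma',1-\alpha)$.
By Theorem \ref{thm:est} and Lemma \ref{lem:ker}, it suffices to verify Assumption \ref{as:2}(iii).
Let $d$ be the dimension of the space of polynomials of degree less than $s$.
Choose $d$ points of $\cal X$ at which interpolation by these polynomials is unique.
Around them take disjoint balls in $\cal X$, so small that any choice of one point from each ball has uniformly bounded Lagrange weights for evaluation at $x_i$.
Contract the balls towards $x_i$ by the factor $h=m^{-(1+2\ep)/s}$.
They stay in $\cal X$, and the bound on the weights is unchanged.

For small $\ep$, $m^{1-\ep}h^p$ is a positive power of $m$.
By (D1) and Chebyshev's inequality, with probability tending to one the random set has in each ball at least $N=\lfloor c'm^{1-\ep}h^p\rfloor$ areas with $n_j\ge n$, where $c'>0$ is a constant.
Form $N$ disjoint $d$-tuples of these areas, with one member from each ball, and average their Lagrange weights.
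Then (\ref{w1}) holds, $|w|_1\le C$ and $\sum_jw_j^2\le C/N$.
Since $\kappa_j\le\kappa(n)$ for these areas, the two sums in (\ref{w2}) are at most $Cm^{-1-2\ep}$ and
$$
Cm^{\kappa(n)}/N=O(m^{\alpha-1+\ep(1+2p/s)}).
$$
Thus (\ref{w2}) holds if $\ep$ is small.
\end{prf}

If a few areas may be left out, no condition like (D1) is needed.

\begin{thm}\label{thm:all}
Consider any of the families other than the binomial, let $s>p$, and let the design be arbitrary with $c\le n_j\le C$ and $|x_j|\le C$.
There are $\ep_0>0$ and a set of $O(m^{1-\ep_0})$ areas, determined by the design, with the following property.
For every other area $i$ for which Assumption \ref{as:3} holds, the estimator $(\ref{est})$ with suitable $\gamma$ and $\ep$ has conditional bias $O(m^{-1-\ep_0})$ and conditional mean squared error $O(m^{-\ep_0})$.
\end{thm}

\begin{prf}
Choose $\ep>0$ with $5\ep+(1+3\ep)p/s\le1$.
We verify Assumption \ref{as:2}(iii) with $\gamma=\ep$ for all but $O(m^{1-\ep})$ areas; the result then follows from Theorem \ref{thm:est} and Lemma \ref{lem:ker}.

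Divide the range of the covariates into cubes of side $h=m^{-(1+3\ep)/s}$.
Divide $[c,C]$ into finitely many intervals, so short that $\kappa(n_j)\le\ep/2$ when $n_i$ and $n_j$ are in the same interval.
This sorts the areas into $O(h^{-p})$ cells.
Split each cell into groups of $N=\lceil m^{4\ep}\rceil$ areas.
The number of areas left over is $O(Nh^{-p})=O(m^{1-\ep})$.

Fix a group $\Gamma$, and let $S$ contain each of its members independently with probability $m^{-\ep}$.
For $i\in\Gamma$, let $\Pi$ be the orthogonal projection of $\mathbb R^{S\cup\{i\}}$ onto the space of vectors $(P(x_j))_j$ with $\deg P<s$, and put $L_i=\Pi_{ii}$.
The variable $L_i$ is independent of the event $i\in S$.
Also $\sum_{i\in S}L_i$ is the trace of a projection of rank at most $d$, with $d$ as in the previous proof.
Hence $m^{-\ep}\sum_{i\in\Gamma}E[L_i]\le d$.
It follows that $E[L_i]\le m^{-2\ep}/4$ for all but a proportion $4dm^{-\ep}$ of the group.

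For such an $i$, we have $L_i\le m^{-2\ep}/2$ with probability at least $1/2$.
On this event put $w_j=\Pi_{ij}/(1-L_i)$ for $j\in S\setminus\{i\}$.
These weights satisfy (\ref{w1}), and
$$
\sum_jw_j^2=\frac{L_i}{1-L_i}\le m^{-2\ep},\qquad |w|_1\le N^{1/2}m^{-\ep}\le2m^\ep.
$$
The first sum in (\ref{w2}) is $O(m^\ep h^s)=O(m^{-1-2\ep})$.
The second is at most $m^{-2\ep}(m^2)^{\ep/2}=m^{-\ep}$.
Thus $S\setminus\{i\}$ is adequate.
\end{prf}

\subsection{Sharpness of the condition and of the rate}

We now let $x_i$, $n_i$ and $y_i$ be fixed, and assume the counterpart of (D1).

\medskip\noindent
{\bf (D2)} For all $j\ne i$, $n_j\le n$. For every $r>0$, at most $Cmr^p$ areas $j\ne i$ have $|x_j-x_i|\le r$.

\medskip
Both (D1) and (D2) hold when the other areas have size $n$, and either $p=0$ or the covariates form a regular grid in a cube.
The next lemma provides perturbations of a prior which change the posterior of area $i$ by an amount $\Delta$ but are hard to detect in the other areas.

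\begin{lem}\label{lem:low}
For every $0<\ep<1$ there is a continuous distribution $\Lambda$ on the mean space, with finite eighth moment, which has the following property.
Let $\cal P$ be a compact family of monic quadratic polynomials, each having a zero in the open mean space.
There are $c_1,C_1>0$ such that, for all small $\Delta>0$ and all $P\in\cal P$, some function $\rho$ satisfies $|\rho|\le1$, $\int\rho\,\dd\Lambda=0$,
\begin{equation}\label{p1}
\Bigl|\int\xi^k\ell\rho\,\dd\Lambda\Bigr|\le\Delta\quad(k=0,1,2),\qquad
\Bigl|\int P\ell\rho\,\dd\Lambda\Bigr|\ge c_1\Delta,
\end{equation}
and, for $\xi\sim\Lambda$ and an observation $y$ of any size at most $n$,
\begin{equation}\label{p2}
E\bigl[\{E[\rho(\xi)|y]\}^2\bigr]\le C_1\Delta^{2+\kappa(n)-\ep}.
\end{equation}
The right side is read as zero when $\kappa(n)=\infty$.
\end{lem}

The lower bound holds in an arbitrarily small neighborhood of any given model, for example the conjugate one.

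\begin{thm}\label{thm:low}
Suppose that {\rm(D2)} holds and $\alpha>0$.
Let $(G_j^*)$ satisfy Assumption \ref{as:3} with constants $c$ and $C$, where $G_i^*$ does not depend on $m$.
For every $\ep'>0$ and every sufficiently small $t>0$, there are two arrays $(G_j^0)$ and $(G_j^1)$ such that the following hold.

{\rm (i)} Each $G_j^0$ and $G_j^1$ is within total variation distance $t$ of $G_j^*$, and both arrays satisfy Assumption \ref{as:3} with constants $c/2$ and $2C$.

{\rm (ii)} If $\alpha<\infty$, then every estimator $\hC$ of $\CMSE_i$, randomized or not, whose conditional bias is $O(m^{-1})$ under both arrays satisfies
$$
\Var(\hC|y_i)\ge m^{\alpha-1-\ep'}
$$
under $(G_j^0)$ for large $m$. If $\alpha=\infty$, no estimator has such a bias under both arrays.
\end{thm}

\begin{prf}
Take $0<\ep<\min(1,\alpha,\ep')$ and the corresponding $\Lambda$, and let $G_j^0=(1-t)G_j^*+t\Lambda$.
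Superscripts $0$ and $1$ will indicate the array.
Consider
$$
P_a(\xi)=(\xi-a)^2-E_i^0[(\xi_i-a)^2],\qquad |a|\le\sup_H|\hxi_i|.
$$
These polynomials form a compact family not depending on $m$.
Each has posterior mean zero, and the posterior has a continuous component.
So each takes both signs and has a zero in the open mean space.
Apply Lemma \ref{lem:low} to $P_a$ with $a=E_i^0[\EB]$ and $\Delta=m^{-1}\log m$.
Let $\phi:\mathbb R^p\to[0,1]$ be smooth, with $\phi(x)=1$ for $|x|\le1/2$ and $\phi(x)=0$ for $|x|\ge1$.
Define
$$
\dd G_j^1=\dd G_j^0+t\phi_j\rho\,\dd\Lambda,\qquad \phi_j=\phi\bigl((x_j-x_i)/\Delta^{1/s}\bigr).
$$

We first prove (i).
Both distributions have the form $(1-t)G_j^*+t\Lambda'$ with a probability measure $\Lambda'\le2\Lambda$.
This gives the bound on the distance and, for small $t$, the bounds on the moments and on $\tau_0$.
Assumption \ref{as:2}(i) is preserved because, by (\ref{p1}),
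$$
t|\phi_j-1|\,\Bigl|\int\xi^k\ell\rho\,\dd\Lambda\Bigr|\le2^st|x_j-x_i|^s.
$$
By (\ref{work}), the new expected estimating function $\tilde u$ differs from the original $\bar u$ by $O(t)$ in $C^1(H)$.
Take a small fixed ball $B$ around $\eta_0$.
For small $t$, the map $\eta\mapsto\eta+A^{-1}\tilde u(\eta)$ sends $B$ into itself, so $\tilde u$ has a zero $\eta_1\in B$.
We have $c|\eta_1-\eta_0|\le|\bar u(\eta_1)|=O(t)$.
On $B$, the Jacobian of $\tilde u$ is within $c/2$ of $-A$.
Outside $B$, $|\tilde u(\eta)|\ge c|\eta-\eta_0|-O(t)$.
In both cases $|\tilde u(\eta)|\ge(c/2)|\eta-\eta_1|$, which proves (i).

For (ii), let $Z=\hC-(\EB)^2+2M_1^1\EB$.
By (\ref{F}) and the assumption on the bias,
$$
E_i^1[Z]=M_2^1+O(m^{-1}),\qquad
E_i^0[Z]=M_2^0+2a(M_1^1-M_1^0)+O(m^{-1}).
$$
Since $\int P_a\ell\,\dd G_i^0=0$ and $\phi_i=1$, it follows that
$$
E_i^1[Z]-E_i^0[Z]=E_i^1[P_a(\xi_i)]+O(m^{-1})=\frac t{\tau_0^1}\int P_a\ell\rho\,\dd\Lambda+O(m^{-1}).
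$$
As $\tau_0^1\le1$, this is at least $tc_1\Delta/2$ in absolute value.

Because $G_j^0\ge t\Lambda$, the $\chi^2$ divergence of the law of $y_j$ under $G_j^1$ from that under $G_j^0$ is at most $t\phi_j^2$ times the left side of (\ref{p2}).
If $\alpha=\infty$, the two laws of $(y_j)_{j\ne i}$ are thus equal, which contradicts $E_i^1[Z]\ne E_i^0[Z]$.
Otherwise, by (D2), $\phi_j\ne0$ for at most $Cm\Delta^{p/s}$ areas $j\ne i$.
The divergences then sum to $O(m\Delta^{2+\alpha-\ep})=o(1)$.
Since $1+\chi^2$ is multiplicative over independent coordinates, the divergence $\chi^2$ of the joint laws is also $O(m\Delta^{2+\alpha-\ep})$.
The Cauchy--Schwarz inequality gives $(E_i^1[Z]-E_i^0[Z])^2\le\chi^2\,\Var^0(Z|y_i)$, so that
$$
\Var^0(Z|y_i)\ge c_2\,m^{-1}(m/\log m)^{\alpha-\ep}
$$
for some $c_2>0$.
On the other hand, $\Var^0(Z-\hC|y_i)=O(m^{-1})$ by Lemma \ref{lem:exp}.
Since $\ep<\min(\alpha,\ep')$, assertion (ii) follows.
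\end{prf}

Theorems \ref{thm:up} and \ref{thm:low} together give the following result.

\begin{cor}\label{cor}
Assume {\rm(D1)} and {\rm(D2)}, and let $(G_j^*)$, $c$ and $C$ be as in Theorem \ref{thm:low}.
Let $\cal G$ be the class of arrays satisfying Assumption \ref{as:3} with constants $c/2$ and $2C$.
Consider the estimators of $\CMSE_i$ whose conditional bias is $o(m^{-1})$ uniformly on $\cal G$.
If $\alpha<1$, one of them is consistent in mean square, uniformly on $\cal G$.
If $\alpha>1$, none of them has bounded variance on $\cal G$.
For $0<\alpha<1$, the supremum of the $\gamma$ for which one of them has mean squared error $O(m^{-\gamma})$ on $\cal G$ equals $1-\alpha$.
\end{cor}

\subsection{Examples}

The first two examples verify the smoothness condition, Assumption \ref{as:2}(i).
The third spells out the inequality $\alpha<1$.

\medskip\noindent
{\bf [1] Conjugate models.}
Let $\theta_j$ have density proportional to $\exp[\nu\{\mu_j\theta-\psi(\theta)\}]$, where $\nu>\max(0,7v_2)$ so that $E[\xi_j^8]$ is finite, and let $\mu_j$ stay in a compact subset of the open mean space.
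Then $\tau_{kj}$ is a ratio of two Laplace transforms evaluated at $\nu\mu_j$, and so it is analytic in $\mu_j$.
Thus the model of Sugasawa and Kubokawa (2016) satisfies the smoothness condition for every $s$.

\medskip\noindent
{\bf [2] Generalized linear mixed models.}
For normal, Poisson or binomial data, let $\theta_j=\vartheta(x_j)+e_j$.
Here $\vartheta$ is an unknown function with bounded derivatives up to an integer order $s$, and the $e_j$'s have a common unknown distribution.
In these families $\xi^k\ell(\xi)$ has bounded derivatives of all orders as a function of $\theta$.
Hence the smoothness condition holds whatever the distribution of $e_j$, which may be discrete or skewed.
This covers the Fay--Herriot model with nonnormal effects, and the Poisson-lognormal and logistic-normal models.

\medskip\noindent
{\bf [3] Critical sizes.}
Let the other areas have size $n$.
Then $\alpha<1$ is equivalent to $s>p$ together with
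$$
\begin{cases}
n_i<(3-p/s)\,n/2&\text{for normal data},\\
n_i<(3-p/s)\,n&\text{for Poisson data},\\
n_i\le n-2&\text{for binomial data}.
\end{cases}
$$
In the other three families there is no restriction on $n_i$.
For Poisson data without covariates, the estimator has a nearly parametric rate up to $n_i=2n$, which is the range of the Good--Toulmin estimator.
It remains second-order unbiased and consistent, at a slower rate, for $2n<n_i<3n$.
The binomial condition reflects the classical fact that $n$ trials identify only $n$ moments of the prior.
In a balanced binomial design, therefore, second-order unbiased estimation of the CMSE has to rely on further assumptions about the prior.

\section{Concluding Remarks}
\label{sec:con}

We have shown that second-order unbiased estimation of the CMSE does not require a parametric model for the random effects.
In NEF-QVF, the cost of dropping the model is described by the single exponent $\alpha$.
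When the conjugate model can be trusted, the estimator of Sugasawa and Kubokawa (2016) is simpler and applies to areas of any size.
By Theorem \ref{thm:low}, no estimator with bounded variance can keep this generality in the normal, Poisson and binomial cases once a small contamination of the prior is allowed.

The boundary case $\alpha=1$ is not decided here.
Our results are asymptotic, and we have not studied the estimator numerically.
The number and size of the blocks were chosen to simplify the proofs, and they would need to be changed for moderate $m$.
Like other bias-corrected estimators, (\ref{est}) can take negative values.

\appendix

\section{Proof of Lemma \ref{lem:exp}}

Let $a_j=1\{j\notin D\}/(1-\pi)$ and $U(\eta)=m^{-1}\sum_ja_ju_j(\eta)$, so that $\tilde\eta=\heta_{-D}$ minimizes $|U|$.
Put
$$
Z=U-\bar u=\frac{u_i}{m(1-\pi)}+\frac1m\sum_{j\ne i}(a_ju_j-Eu_j),\qquad R=\|Z\|_{C^2(H)}.
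$$
The summands are independent and centered in the Sobolev space $W^{q+3,2}(H)$, which is a Hilbert space embedded in $C^2(H)$.
For such summands $X_j$ we have $E\|\sum X_j\|^4\le\sum E\|X_j\|^4+3(\sum E\|X_j\|^2)^2$.
Hence $E_i[R^4]=O(m^{-2})$.
For $e=\tilde\eta-\eta_0$,
$$
c|e|\le|\bar u(\tilde\eta)|\le|U(\tilde\eta)|+R\le|U(\eta_0)|+R\le2R,
$$
which proves the second assertion.

On the ball $|\eta-\eta_0|\le r$, we have $|\eta+A^{-1}U(\eta)-\eta_0|\le C(r^2+R)$.
Fix a small $r$.
By Brouwer's theorem, there is $c_0>0$ such that $U$ has a zero whenever $R\le c_0$.
In all cases $|U(\tilde\eta)|\le R$.
Thus $U(\tilde\eta)$ is both $O(R^2)$ and $O(R^3)$, with nonrandom constants.

Write $Z_0=Z(\eta_0)$, $Z_1=\pd Z(\eta_0)/\pd\eta^t$ and $e_0=A^{-1}Z_0$.
Taylor expansion of $U(\tilde\eta)$ to first order gives $e=e_0+O(R^2)$.
To second order it gives
$$
U(\tilde\eta)=Z_0-Ae+Z_1e+\tfrac12\bigl(e^t\nabla^2\bar u_l\,e\bigr)_l+O(R^3).
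$$
Since $e$ and $e_0$ are $O(R)$, we get $ee^t=e_0e_0^t+O(R^3)$ and
\begin{equation}\label{e}
e=e_0+A^{-1}\bigl\{Z_1e_0+\tfrac12\bigl(e_0^t\nabla^2\bar u_l\,e_0\bigr)_l\bigr\}+O(R^3).
\end{equation}
Now $E_i[Z_0]=u_i/m+O(\pi/m)$ and $E_i[Z_1]=O(m^{-1})$.
If $j\ne i$ and $X$, $X'$ are entries of $u_j$ or of its Jacobian, then
$$
\Cov(a_jX,a_jX')=\Cov(X,X')+\frac{\pi}{1-\pi}E[XX']=\Cov(X,X')+O(\pi).
$$
Taking expectations in (\ref{e}), we find that $E_i[e]-b$ and $E_i[ee^t]-V$ are $O(\pi m^{-1}+m^{-3/2})$.
A second-order Taylor expansion of $F$, whose remainder is $O(R^3)$, completes the proof.
\hfill$\Box$

\section{Proof of Lemma \ref{lem:ker}}

In this proof $n=n_j$, $y=y_j$ and $z=z_j$.
The normalizing factor of $\ell$ is bounded above and below, and we omit it.
In the first three cases $g$ is bounded, and we bound $\sup g^2$.

\medskip\noindent
{\it Normal case.}
Here $\ell(\xi)=\exp\{-n_i(\xi-y_i)^2/2\}$.
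Thus $\xi^k\ell(\xi)=\int e^{\ii t\xi}\varphi(t)\dd t$ with $|\varphi(t)|\le C(1+t^2)e^{-t^2/(2n_i)}$.
Let
$$
g(y)={\rm Re}\int_{-T}^Te^{\ii ty+t^2/(2n)}\varphi(t)\dd t.
$$
Its bias is at most $C(1+T)^3e^{-T^2/(2n_i)}$, and
$$
g^2\le C(1+T)^6\exp\{T^2(1/n-1/n_i)_+\}.
$$
For small $\sigma>0$, choose $T$ so that $\exp\{-(1-\sigma)T^2/(2n_i)\}=\delta$.
Then the bias is $O(\delta)$ and $g^2=O(\delta^{-\kappa(n)-O(\sigma)})$, as required.

\medskip\noindent
{\it Poisson case.}
Let $r=n_i/n$, $\la=n\xi$ and $a=z_i+k$.
Up to a constant factor, the target is $\la^ae^{-r\la}=(-\pd/\pd r)^ae^{-r\la}$.
For small $\sigma>0$, put $\sigma_1=\max(1/2,1/r)+\sigma$ and
$$
B(\zeta,r)=\frac{\exp\{T(\zeta-1/r)+(\zeta-1/r)^2\}}{2\pi\ii\,(\zeta-1/r)}.
$$
The function $e^{-\la/\zeta}$ is analytic and bounded by one on ${\rm Re}\,\zeta>0$.
By the residue theorem,
$$
e^{-r\la}=\Bigl(\int_{{\rm Re}\,\zeta=\sigma_1}-\int_{{\rm Re}\,\zeta=\sigma}\Bigr)e^{-\la/\zeta}B(\zeta,r)\dd\zeta.
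$$
Apply $(-\pd/\pd r)^a$, keeping the two lines fixed.
On the first line $|1-1/\zeta|\le1$ and $e^{-\la/\zeta}=E[(1-1/\zeta)^z|\xi]$.
We therefore take
$$
g={\rm Re}\int_{{\rm Re}\,\zeta=\sigma_1}(1-1/\zeta)^z(-\pd/\pd r)^aB(\zeta,r)\dd\zeta,
$$
for which $|g|\le C(1+T)^ae^{T(\sigma_1-1/r)}$.
The bias comes from the second line and is at most $C(1+T)^ae^{-T(1/r-\sigma)}$, uniformly in $\la\ge0$.
Choose $T$ so that $e^{-T(1/r-2\sigma)}=\delta$.
Then the bias is $O(\delta)$, and $g^2=O(\delta^{-\kappa'})$ with
$$
\kappa'=\frac{2\{(1/2-1/r)_++2\sigma\}}{1/r-2\sigma}=(r-2)_++O(\sigma).
$$

\medskip\noindent
{\it Binomial case.}
The target is $\xi^a(1-\xi)^{a'}$ with $a=z_i+k$ and $a'=n_i-z_i$, and $a+a'\le n_i+2\le n$.
In terms of falling factorials, $g=(z)_a(n-z)_{a'}/(n)_{a+a'}$ is unbiased and lies in $[0,1]$.

\medskip\noindent
{\it The three cases with $v_2=1$.}
Let $\la=e^{-\psi(\theta)}$, which is $-\theta$, $1-e^\theta$ and $\cos\theta$ in the gamma, negative binomial and GHS cases, respectively.
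In each case $|\xi|\la\le1$, and the target is $\xi^ke^{\theta z_i}\la^{n_i}$.
The functions $h_n(z)$ are
$$
\frac{z^{n-1}}{\Gamma(n)},\qquad \frac{\Gamma(n+z)}{\Gamma(n)z!},\qquad
\frac{2^{n-2}}{\pi\Gamma(n)}\Bigl|\Gamma\Bigl(\frac{n+\ii z}2\Bigr)\Bigr|^2,
$$
on $(0,\infty)$, $\{0,1,\ldots\}$ and $\mathbb R$.
By the transform of a function or measure we mean its integral against $e^{\theta z}$, with counting measure in the discrete case.
The transform of $h_n$ is $\la^{-n}$.
By Stirling's formula, $h_n(z)\asymp(1+|z|)^{n-1}e^{-a|z|}$, where $a=\pi/2$ for GHS and $a=0$ otherwise.
In the gamma case this holds for $z\ge z_i$, and the upper bound holds for all $z>0$ if $n\ge1$.

Let $d=\lceil n_i\rceil+1$ and $n'=n+d-n_i\in[n+1,n+2)$.
Define
$$
q_0=1,\qquad q_1=z/n',\qquad q_2=(z^2-v_1z-n'v_0)/\{n'(n'+1)\}.
$$
Then $q_k$ is unbiased for $\xi^k$ at size $n'$, so $q_kh_{n'}$ has transform $\xi^k\la^{-n'}$.

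We next approximate $\la$ by a transform.
For $0<\sigma\le1/2$, the function $1/(1+\sigma\la)$ is the transform of a measure $\chi$.
In the gamma case $\chi$ has density $\sigma^{-1}e^{-z/\sigma}$, and in the negative binomial case it has masses $\sigma^z/(1+\sigma)^{z+1}$.
In the GHS case it has density $\coth(L)\sin(Lz)/\sinh(\pi z)$ with $\cosh L=1/\sigma$, by the classical integral
$$
\int_{-\infty}^\infty e^{\theta z}\frac{\sin Lz}{\sinh\pi z}\dd z=\frac{\sinh L}{\cosh L+\cos\theta},\qquad|\theta|<\pi.
$$
The weight $\omega(z)=(1+|z|)^{n'+1}e^{a|z|}$ is submultiplicative, so the norm $\|\chi\|=\int\omega\,\dd|\chi|$ is submultiplicative under convolution.
In all three cases $\|\chi\|\le C\log(2/\sigma)$; for GHS use $|\sin Lz|\le L|z|$.
Let $I$ be the unit mass at zero, let $N\ge2$ be an integer, and put
$$
\Phi=\sigma^{-1}\sum_{l=1}^N(I-\chi)^{*l}.
$$
Then $\|\Phi\|\le C_N\sigma^{-2}$, and $\Phi$ has transform $\la(1-v^N)$, where $v=\sigma\la/(1+\sigma\la)$.

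Define
$$
g=\bigl\{(q_kh_{n'})*\Phi^{*d}\bigr\}(z-z_i)\big/h_n(z).
$$
Multiplying the transforms, we obtain $E[g|\xi]=\xi^ke^{\theta z_i}\la^{n_i}(1-v^N)^d$.
The bias is at most $d\sigma^Ne^{\theta z_i}\la^{n_i+N-k}\le C_N\sigma^N$, where $z_i\ge c$ is used in the gamma case.
Since $|q_kh_{n'}|(z-t)\le C(1+|z|)^{n'+1}e^{-a|z|}\omega(t)$, we also have
$$
|g|\le C_N\sigma^{-2d}(1+|z|)^{n'-n+2}\le C_N\sigma^{-2d}(1+|z|)^4.
$$
Hence $E[g^2]\le C_N\sigma^{-4d}$.
Taking $N\ge4d/\ep$ and $\sigma=\delta^{1/N}/2$ completes the proof.
\hfill$\Box$

\section{Proof of Lemma \ref{lem:low}}

It is enough to obtain $|\rho|\le1$ and the first bound in (\ref{p1}) up to a constant factor, since $\rho$ can be rescaled.

\medskip\noindent
{\it The case $\kappa(n)=0$.}
Let $\Lambda$ be uniform on a compact interval in the open mean space, and let $\rho=\Delta(P\ell-\int P\ell\,\dd\Lambda)$.
On the open mean space, $P\ell$ is analytic, has a zero and does not vanish identically.
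So it is not constant on the interval.
By compactness, its variance under $\Lambda$ is bounded away from zero over $\cal P$, which gives (\ref{p1}).
The bound (\ref{p2}) follows from $|\rho|\le C\Delta$ on the interval.

\medskip\noindent
{\it Binomial case with $\kappa(n)=\infty$.}
Let $\Lambda$ be uniform on $(0,1)$, and let $\rho$ be $\Delta$ times the Legendre polynomial of degree $n_i+2$ on this interval.
The binomial probabilities for sizes at most $n_i+1$ are orthogonal to $\rho$, so $E[\rho(\xi)|y]=0$.
The polynomial $P\ell$ has degree $n_i+2$ and a leading coefficient not depending on $P$, which gives (\ref{p1}).

\medskip
There remain the normal and Poisson cases with $\kappa(n)>0$.
An observation of smaller size can be generated from one of size $n$ by adding noise or by thinning.
By Jensen's inequality it is thus enough to prove (\ref{p2}) for size $n$.
We construct $\rho_T$ with $|\rho_T|\le1$, depending on a large number $T$, and put $\rho=\rho_T-\int\rho_T\,\dd\Lambda$.
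Centering does not increase the left side of (\ref{p2}).
The constant subtracted will be $o(\Delta)$, so it does not affect (\ref{p1}).

\medskip\noindent
{\it Normal case.}
Let $\Lambda={\cal N}(0,1/\sigma)$ and $\rho_T=\cos(T\xi+\varphi)$, and define $T$ by
$$
\Delta=T^2\exp[-T^2/\{2(n_i+\sigma)\}].
$$
Then $|\int\rho_T\,\dd\Lambda|\le e^{-T^2/(2\sigma)}=o(\Delta)$.
The measure $\ell\,\dd\Lambda$ is a multiple of a normal law with variance $1/(n_i+\sigma)$.
Thus $\int\xi^ke^{\ii T\xi}\ell\,\dd\Lambda$ has modulus of exact order $T^{k-2}\Delta$.
Since $P$ is monic with bounded coefficients, $\int Pe^{\ii T\xi}\ell\,\dd\Lambda$ has modulus of exact order $\Delta$.
A suitable phase $\varphi$ gives (\ref{p1}).
The posterior given $y$ is normal with variance $1/(n+\sigma)$, so
$$
\{E[\rho_T(\xi)|y]\}^2\le e^{-T^2/(n+\sigma)}\le\Delta^{2(n_i+\sigma)/(n+\sigma)}.
$$
As $\sigma\to0$ the exponent tends to $2n_i/n=2+\kappa(n)$, and (\ref{p2}) holds for small $\sigma$.

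\medskip\noindent
{\it Poisson case.}
Let $\Lambda$ have density $\sigma e^{-\sigma\xi}$, and let $\rho_T=J_0(2\sqrt{T\xi})$, where $J_0$ is the Bessel function.
We have $|\rho_T|\le1$ and
$$
\int_0^\infty e^{-v\xi}\rho_T(\xi)\dd\xi=v^{-1}e^{-T/v},\qquad {\rm Re}\,v>0.
$$
Define $T$ by $\Delta=T^{z_i+2}e^{-T/(n_i+\sigma)}$.
Then $\int\rho_T\,\dd\Lambda=e^{-T/\sigma}=o(\Delta)$.
Differentiating the integral at $v=n_i+\sigma$ shows that $\int\xi^k\ell\rho_T\,\dd\Lambda$ is $e^{-T/(n_i+\sigma)}$ times a polynomial in $T$ of exact degree $z_i+k$.
This gives (\ref{p1}).

Under $\Lambda$, the count $z$ has probabilities $p_z=\sigma n^z/(n+\sigma)^{z+1}$.
Let $d_z=p_zE[\rho_T(\xi)|z]$.
For $|w|<1+\sigma/n$,
$$
\sum_zd_zw^z=\sigma v^{-1}e^{-T/v},\qquad v=n+\sigma-nw.
$$
On the circle $|w|^2=1+\sigma/n$, the point $v$ stays in a compact subset of the disc $|v-(n+\sigma)|<n+\sigma$.
In this disc ${\rm Re}(1/v)>1/\{2(n+\sigma)\}$.
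Parseval's identity on the circle yields
$$
\sum_z\frac{d_z^2}{p_z}=\frac{n+\sigma}\sigma\sum_zd_z^2(1+\sigma/n)^z\le Ce^{-T/(n+\sigma)}\le C\Delta^{(n_i+\sigma)/(n+\sigma)}.
$$
The left side is $E[\{E[\rho_T(\xi)|y]\}^2]$.
As $\sigma\to0$ the exponent tends to $n_i/n=2+\kappa(n)$, which proves (\ref{p2}).
\hfill$\Box$

\end{document}
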